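\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsthm,mathtools,amssymb}
\usepackage{algorithm2e}
\usepackage{hyperref}
\usepackage[capitalize,noabbrev]{cleveref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\e}{\varepsilon}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\hl}{\widehat\ell}
\newcommand{\hg}{\widehat g}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Online Learning of Two-Part Tariffs in Supply-Chain Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A supplier repeatedly offers a contract to a newsvendor retailer, who best responds in each round to a private and changing demand forecast. The supplier sees only whether the offer is accepted and, if so, the quantity ordered. Assuming that orders are Lipschitz in the unit price and that the supplier never prices below cost, we find the exponent of the minimax regret for three standard contracts. For two-part tariffs (a unit price plus a fixed fee), the regret over $T$ rounds is $T^{5/7}$ up to logarithmic factors. Thus neither the rate $T^{2/3}$ of posted pricing nor the rate $T^{3/4}$ obtained by discretization is the right one. For a unit price with a minimum order quantity, which also has two parameters, the regret is of order $T^{3/4}$. For a unit price alone it is of order $T^{2/3}$. The upper bounds hold for adversarial forecasts, and the lower bounds for i.i.d.\ forecasts.
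\end{abstract}

\section{Introduction}

A supplier who charges only a wholesale price must raise it above cost to earn anything. The retailer then orders too little, and the chain loses part of its profit \cite{LP01}. The textbook remedy is the \emph{two-part tariff}, which adds a fixed fee to the unit price \cite{Oi71}. If the supplier knows the retailer's demand forecast, selling at cost and collecting the surplus through the fee removes the loss entirely. If the forecast is private and varies over time, a high fee drives the retailer away, and both parameters must be learned from experience.

Cesa-Bianchi, Cesari, Osogami, Scarsini, and Wasserkrug \cite{CCOSW22} study online learning in this supply chain. They show how a self-interested supplier can learn the equilibrium wholesale price, and note that this equilibrium is inefficient. They also show that an integrated chain facing adversarial demand can learn a price and a stock level together with regret $\widetilde\cO(T^{2/3})$. This is the rate for a price alone: the feedback makes the second parameter free. It is then natural to ask what a second parameter costs a self-interested supplier who wants a better contract. We show that the answer depends on the parameter, and that for the fixed fee it is not one of the usual bandit rates.

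\paragraph{Our contribution.}
In our model the retailer best responds, round by round, to a forecast that the supplier never sees. Unit prices are at least the production cost. We assume that the order is a Lipschitz function of the unit price, a property implied by the density assumption of \cite{CCOSW22}. The forecasts are otherwise arbitrary. The minimax regret against the best fixed contract of each kind is then as follows (\Cref{t:main}).
\begin{center}
\begin{tabular}{lcc}
Contract & Parameters & Minimax regret\\
\hline
unit price & 1 & $\Theta(T^{2/3})$\\
unit price and fixed fee & 2 & $\widetilde\Theta(T^{5/7})$\\
unit price and minimum order & 2 & $\Theta(T^{3/4})$
\end{tabular}
\end{center}
The second line is our main result. Lipschitz bandits in dimension $d$ have regret exponent $(d+1)/(d+2)$ \cite{KSU08}, and $5/7$ corresponds to $d=3/2$. In this sense a fixed fee costs half a dimension, while a minimum order costs a whole one.

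The half dimension comes from revealed preference. A retailer who accepts a tariff and orders $Q$ would accept every tariff under which $Q$ costs no more. Moreover, when the unit price moves by $\sqrt\e$, adjusting the order is worth only $\cO(\e)$ to the retailer. So, at accuracy $\e$, one offer tests the acceptance of a whole segment of tariffs of length $\sqrt\e$.

Three obstacles stand between this observation and an algorithm. The direction of the segment depends on the order, which is revealed only after acceptance. The supplier's profit varies by $\sqrt\e$ along the segment, far more than the target accuracy. Finally, profit jumps at the acceptance threshold, and an adversary can place that threshold wherever the estimates are least precise. Our algorithm (\Cref{t:upper}) arranges for its errors to fall essentially only on retailers who would reject the tariff, and pays for them with a random rebate that wins some of these retailers back. The matching lower bound (\Cref{t:lower}) changes the retailer's willingness to pay without changing the distribution of the desired order at any price.

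\paragraph{Related work.}
Supply contracts with known demand are surveyed by Cachon \cite{Cac03}. Besides \cite{CCOSW22}, learning a wholesale price has been studied by Zhao et al.\ \cite{ZZH22} against a retailer who is also learning, by Liu and Rong \cite{LR24} with a price-setting retailer, and by Deligiannis et al.\ \cite{DSV26} in a Bayesian game with censored demand.

Kleinberg and Leighton \cite{KL03} show that posted pricing against adversarial unit-demand buyers has regret $\widetilde\Theta(T^{2/3})$. The first line of our table is a simple variant of their result, included for comparison. The closest work on tariffs is by Balcan and Beyhaghi \cite{BB23}, who study menus of two-part tariffs for finitely many indivisible units. For a single tariff, their bandit bound is $\widetilde\cO(T^{3/4})$, obtained by running a bandit algorithm on a grid. The same method gives $T^{3/4}$ in our model, and we know of no earlier improvement on it. Dai et al.\ \cite{DLS26} improve the feedback in unit-demand pricing by offering small menus. Our supplier offers one contract per round.

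Our algorithm uses exponential weights \cite{ACFS02}. Sharing an observation among actions is the idea behind feedback graphs \cite{ACGMMS17} and the Exp3-VI algorithm of \cite{CCOSW22}, and splitting an estimate across scales follows the chaining method of \cite{CGGG17}. The lower bounds combine the testing argument of \cite{ACFS02} with equal-revenue distributions, in the manner of \cite{KL03}. The one for minimum orders uses ridge-shaped perturbations with vanishing moments, a device familiar from tomography.

\section{Stage game and minimax regret}

\paragraph{The stage game.}
An instance consists of a production cost $c\in[0,1]$ and a \emph{forecast}, which is a distribution for the retail price and the demand $(P,D)\in[0,1]^2$. The retailer's expected revenue from $x\in[0,1]$ units, net of production cost, is the concave function
\[
r(x)\coloneqq \E\bigl[P\min\{x,D\}\bigr]-cx .
\]
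We write the unit price as $c+w$ and call $w$ the \emph{markup}. Let $V(w)\coloneqq\max_x\{r(x)-wx\}\ge0$ be the retailer's surplus, and let the \emph{order curve} $q(w)$ be the smallest maximizer. Then $q$ is nonincreasing, and $V(w)=\int_w^1q(u)\dif u$ for $w\in[0,1]$.

We consider three kinds of contract, always with $w\in[0,1]$.
\begin{enumerate}
\item Under a \emph{price-only contract} $w$, the retailer orders $q(w)$ and the supplier earns $wq(w)$.
\item A \emph{two-part tariff} $(w,f)$, with fee $f\ge0$, is accepted if $V(w)\ge f$. The retailer then orders $q(w)$ and the supplier earns $f+wq(w)$.
\item A \emph{minimum-order contract} $(w,m)$, with $m\in[0,1]$, is accepted if $r(x)\ge wx$ for $x\coloneqq\max\{m,q(w)\}$. The retailer then orders $x$ and the supplier earns $wx$.
\end{enumerate}
A rejected contract earns nothing. The supplier's profit always lies in $[0,1]$, because $r\le1$.

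\begin{assumption}
\label{a:lip}
The order curve is $\Lambda$-Lipschitz over all nonnegative unit prices.
\end{assumption}

For example, suppose that the density of $D$ given $P$ is at least $d_0>0$ on $[0,1]$, as in \cite[Assumption~2]{CCOSW22}. Then $r$ is $d_0\E[P]$-strongly concave, and one can take $\Lambda=1/(d_0\E[P])$.

\paragraph{The repeated game.}
Fix one kind of contract. In each round $t=1,\dots,T$:
\begin{enumerate}
\item Nature chooses a cost and a forecast, possibly as a function of past rounds. The forecast is shown only to the retailer.
\item The supplier offers a contract $a_t$, possibly at random.
\item The retailer responds as in the stage game.
\item The supplier observes the \emph{outcome}: a rejection, or an acceptance together with the order.
\end{enumerate}
Let $q_t$ be the order curve in round $t$, and $\sigma_t(a)$ the profit of contract $a$. The regret is
\[
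R_T\coloneqq\sup_a\ \E\sum_{t=1}^T\bigl(\sigma_t(a)-\sigma_t(a_t)\bigr).
\]
If costs vary, the benchmark is thus the best fixed cost-plus contract.

\begin{theorem}
\label{t:main}
There is an absolute constant $\Lambda_0$ such that, for every fixed $\Lambda\ge\Lambda_0$, the minimax regret over sequences that satisfy Assumption~\ref{a:lip} in every round is
\begin{enumerate}
\item $\Theta(T^{2/3})$ for price-only contracts;
\item $\Omega(T^{5/7})$ and $\cO(T^{5/7}\ln^2T)$ for two-part tariffs;
\item $\Theta(T^{3/4})$ for minimum-order contracts.
\end{enumerate}
The lower bounds hold with a known constant cost and i.i.d.\ forecasts.
\end{theorem}

Item 2 is proved in \Cref{s:upper,s:lower}, and the other two items in \Cref{s:other}.

\section{Learning a two-part tariff}
\label{s:upper}

The algorithm has two parameters $\delta$ and $\e$, both negative powers of two, with $2\delta^2\le\e\le\delta/4$. Put
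\[
\omega\coloneqq\e/\delta\in[2\delta,1/4],\qquad L\coloneqq\ln(1/\e),\qquad h_j\coloneqq2^j\e .
\]
It keeps weights on the grid $\cA\coloneqq\{0,\e,\dots,1-\e\}^2$ of tariffs $a=(w_a,f_a)$.

\paragraph{Rebates.}
After drawing a tariff $A$ from the grid, the algorithm offers the markup $w_A$ and the fee $(f_A-\e L-Z)_+$. The random rebate $Z$ has tail
\[
S(z)\coloneqq\Pb(Z\ge z)=
\begin{cases}
1-e^{z/\e}/32& z\le0,\\
31\e/(32\e+z)& z\ge0,
\end{cases}
\]
and density $\lambda\coloneqq-S'$. Define the \emph{shortfall} of $a$ as $z_a\coloneqq f_a-\e L-V(w_a)$. Since $V\ge0$, the offer is accepted exactly when $Z\ge z_A$. Let $I$ be the indicator of acceptance and $Q$ the order, with $Q=0$ after a rejection.

\paragraph{Blocks and cells.}
We group the tariffs in two ways. First, we partition $\cA$ into \emph{blocks}. A tariff with $f_a\notin[\omega,1-\omega)$ is a block by itself. The other tariffs are called \emph{interior}. If $a$ is interior and $2^{-i}\le f_a<2^{1-i}$, its block consists of the tariffs with markup $w_a$ whose fee lies in the same dyadic interval of length $H\coloneqq\delta2^{-i}$ as $f_a$. Let $f_B$ be the smallest fee in block $B$. There are $\cO\bigl(L/(\e\delta)\bigr)$ blocks, and for an interior block
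\begin{equation}
\label{e:H}
\e\le H\le\min\{\delta f_B,\ \delta/2\}.
\end{equation}
Define $J$, which depends on the block, by $H=h_J$. Then $J+1\le\log_2(1/\omega)\le L$.

Second, a \emph{strip} is the set of tariffs with markup in an interval $[i\delta,(i+1)\delta)$. For a quantity $x\in[0,1]$, we partition each strip into \emph{cells} on which the bill for $x$ is nearly constant:
\[
C_j(a,x)\coloneqq\Bigl\{b\text{ in the strip of }a:\ \bigl\lfloor(f_b+w_bx)/h_j\bigr\rfloor=\bigl\lfloor(f_a+w_ax)/h_j\bigr\rfloor\Bigr\}.
\]
We use these cells with a randomly rounded order. For $U$ uniform on $[0,1)$, let
\[
X_j(Q)\coloneqq2^j\omega\bigl\lfloor Q/(2^j\omega)+U\bigr\rfloor ,
\]
which lies in $[0,1]$ for $j\le J$.

\paragraph{The estimator.}
Fix an interior tariff $a$ with block $B$. Writing $[y]_0^1$ for $y$ clipped to $[0,1]$, define
\[
u_0(z)\coloneqq\min\{1,e^{z/\e}\},\qquad
u_j(z)\coloneqq\Bigl[\frac{z-2h_j}{2h_j}\Bigr]_0^1\quad(1\le j\le J),\qquad
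u_{J+1}(z)\coloneqq\Bigl[\frac{z-(f_a-f_B)-4H}{4H}\Bigr]_0^1,
\]
and $\psi_j\coloneqq u_j-u_{j+1}$ for $0\le j\le J$. The function $\psi_j$ vanishes for $z\ge9h_j$, and if $j\ge1$ it also vanishes for $z\le2h_j$. Moreover,
\begin{equation}
\label{e:psi}
0\le\psi_j\le u_0,\qquad|\psi_j'|\le u_0/h_j,\qquad\int|\psi_j'|\le2 .
\end{equation}
The number $u_B\coloneqq u_{J+1}(z_a)$ is the same for all $a\in B$. Hence $\sum_j\psi_j(z_a)=u_0(z_a)-u_B$ is a soft indicator that $a$ is rejected, up to a term that is constant on the block.

Let $\mu$ be the distribution of $A$, and let $\Delta\coloneqq(f_a+w_aQ)-(f_A+w_AQ)$ be the difference between the two bills for the observed order. We estimate the profit that $a$ loses to rejection by
\[
\hl(a)\coloneqq\sum_{j=0}^J(1-2^{-j-1})\,\hl_j(a),\qquad
\hl_j(a)\coloneqq I\,(f_B+w_aQ)\,
\frac{\I\{A\in C_j(a,X_j(Q))\}}{\mu\bigl(C_j(a,X_j(Q))\bigr)}\cdot
\frac{-\psi_j'(Z+\Delta)}{\lambda(Z)} .
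\]
We set $\hl_j(a)\coloneqq0$ for $j>J$, and $\hl(a)=\hl_j(a)\coloneqq0$ when $a$ is not interior. The estimated gain of any tariff $a$ with block $B$ is
\begin{equation}
\label{e:ghat}
\hg(a)\coloneqq2-\bigl(2-I(f_B+w_aQ)\bigr)\frac{\I\{A\in B\}}{\mu(B)}
+I(f_a-f_B)\frac{\I\{A=a\}}{\mu(a)}
-\hl(a)+\sum_{b\in B}\frac{\mu(b)}{\mu(B)}\hl(b).
\end{equation}
The average profit of a block is therefore measured at its own markup. Observations at other markups serve only to compare fees within the block.

\begin{algorithm}
\DontPrintSemicolon
\caption{Exp3-Fee\label{alg}}
\textbf{input:} Parameters $\delta,\e$\;
\textbf{initialization:} Let $\eta\coloneqq\e^2\delta/(1000L)$ and let $p_1$ be uniform on $\cA$\;
\For{$t=1,\dots,T$}{
Draw $A$ from $\mu_t$, where $\mu_t(a)\coloneqq(1-\e)p_t(a)+\e^3$, and draw $Z$ and $U$ independently\;
Offer the markup $w_A$ and the fee $(f_A-\e L-Z)_+$\;
Observe $I$ and $Q$, and compute $\hg_t$ by \eqref{e:ghat} with $\mu=\mu_t$\;
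Let $p_{t+1}(a)\propto p_t(a)\exp\bigl(\eta\hg_t(a)\bigr)$\;
}
\end{algorithm}

\begin{theorem}
\label{t:upper}
Suppose that in every round
\begin{equation}
\label{e:modulus}
|q_t(w)-q_t(w')|\le\omega/128\qquad\text{for all }w,w'\in[0,1]\text{ with }|w-w'|\le\delta .
\end{equation}
Then Algorithm~\ref{alg} has regret $R_T=\cO\bigl(\e LT+L^2/(\e^2\delta)\bigr)$, with an absolute constant. In particular, under Assumption~\ref{a:lip}, suitable parameters give $R_T=\cO(T^{5/7}\ln^2T)$, with a constant that depends on $\Lambda$.
\end{theorem}

The next two lemmas concern one round in which \eqref{e:modulus} holds. Expectations are over $(A,Z,U)$, given the past and the current instance. For $a\in B$, write $\pi_a\coloneqq f_a+w_aq(w_a)$ and $\pi_B\coloneqq f_B+w_aq(w_a)$. The first lemma is proved in Appendix~\ref{s:layer}.

\begin{lemma}
\label{l:layer}
For every interior tariff $a$ and every $0\le j\le J$,
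\[
\Bigl|\frac{\E\hl_j(a)}{\pi_B}-\psi_j(z_a)\Bigr|\le2^{-j-5}\,u_0(z_a)\,\I\{z_a<9h_j\}
\qquad\text{and}\qquad
|\hl_j(a)|\le\frac{480}{\e^2\delta}.
\]
Moreover, $\sum_{a\in\cA}\mu(a)\E[\hl_j(a)^2]=\cO\bigl(1/(\e\delta)\bigr)$ for each $j$.
\end{lemma}

For small $j$, the bias allowed by \Cref{l:layer} is a constant. The second lemma shows that this does no harm: the estimate is optimistic for every tariff, yet exact on average under $\mu$.

\begin{lemma}
\label{l:optimism}
Let $g(a)\coloneqq\E\hg(a)$. Then
\[
g(a)\ge\pi_a\bigl(1-u_0(z_a)\bigr)\quad\text{for all }a\in\cA,
\qquad\text{and}\qquad
\sum_a\mu(a)g(a)=\sum_a\mu(a)\pi_aS(z_a).
\]
\end{lemma}

\begin{proof}
Put $\ell_a\coloneqq\E\hl(a)/\pi_B$ for interior $a$, and $\ell_a\coloneqq0$ otherwise. Taking expectations in \eqref{e:ghat},
\begin{equation}
\label{e:g}
g(a)=\pi_B\sum_{b\in B}\frac{\mu(b)}{\mu(B)}\bigl(S(z_b)+\ell_b-\ell_a\bigr)+(f_a-f_B)S(z_a).
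\end{equation}
When we multiply by $\mu(a)$ and sum over a block, the $\ell$ terms cancel. This proves the identity.

For the inequality, let $k(z)\coloneqq9\e/\max\{z,9\e\}$. We have
\begin{equation}
\label{e:S}
1-S(z)\le u_0(z)\bigl(1-\tfrac34k(z)\bigr).
\end{equation}
This is clear for $z\le0$. For $z>0$ it holds because $S(9\e)=31/41>3/4$, while $S(z)$ decreases and $zS(z)$ increases. In particular $S\ge1-u_0$, which settles the tariffs that are not interior. By \eqref{e:g}, it remains to show that
\begin{equation}
\label{e:pair}
S(z_b)+\ell_b-\ell_a\ge1-u_0(z_a)\qquad\text{for all $a,b$ in an interior block $B$.}
\end{equation}

If $z<9h_j$, then $2^{-j}\le k(z)$, so the sum of $2^{-j}$ over such $j$ is at most $2k(z)$. If $\psi_j(z)>0$, then in addition $j=0$ or $z>2h_j$, so $2^{-j}\ge\frac29k(z)$. Write $k_a\coloneqq k(z_a)$ and $\Psi_a\coloneqq u_0(z_a)-u_B\in[0,1]$. Summing the bounds of \Cref{l:layer} with the weights $1-2^{-j-1}$ gives
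\begin{equation}
\label{e:sandwich}
\Psi_a\Bigl(1-\frac{k_a}2\Bigr)-\frac{k_au_0(z_a)}{16}\ \le\ \ell_a\ \le\ \Psi_a\Bigl(1-\frac{k_a}9\Bigr)+\frac{k_au_0(z_a)}{16}.
\end{equation}

Suppose first that $u_B=0$. Then \eqref{e:sandwich} gives $\ell_a\le u_0(z_a)$. Together with \eqref{e:S}, it also gives $\ell_b\ge u_0(z_b)(1-\frac9{16}k_b)\ge1-S(z_b)$. Hence \eqref{e:pair} holds.

Suppose now that $u_B>0$. Then all shortfalls in $B$ exceed $4H$ and differ by less than $H$. Consequently $u_0(z_a)=u_0(z_b)=1$, $\Psi_a=\Psi_b$, and $k_a\le2k_b$. By \eqref{e:sandwich} and \eqref{e:S},
\[
\ell_a-\ell_b\le\tfrac1{16}k_a+\tfrac9{16}k_b\le\tfrac34k_b\le S(z_b),
\]
which is again \eqref{e:pair}.
\end{proof}

\begin{proof}[Proof of \Cref{t:upper}]
By \Cref{l:layer}, and since $\mu_t\ge\e^3$ and $f_a-f_B\le\delta$,
\[
\hg_t(a)\le2+\frac{\delta}{\e^3}+\frac{960L}{\e^2\delta}\le\frac1\eta .
\]
Next consider $\sum_a\mu_t(a)\E[\hg_t(a)^2]$. Up to constants, the first two terms of \eqref{e:ghat} contribute the number of blocks, and the third contributes $\delta^2|\cA|\le1/(\e\delta)$. The fourth contributes $L^2/(\e\delta)$, by \Cref{l:layer} and the Cauchy--Schwarz inequality. The fifth contributes no more than the fourth, by Jensen's inequality. The total is $\cO\bigl(L^2/(\e\delta)\bigr)$.

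The usual potential argument for exponential weights, with $e^x\le1+x+x^2$ for $x\le1$, gives for every $a\in\cA$
\[
\sum_t\hg_t(a)-\sum_t\langle p_t,\hg_t\rangle\le\frac{\ln|\cA|}\eta+\eta\sum_t\langle p_t,\hg_t^2\rangle .
\]
We have $p_t\le2\mu_t$. By \Cref{l:optimism}, $g_t\ge0$ and $\langle\mu_t,g_t\rangle\le2$, so $\langle p_t,g_t\rangle\le\langle\mu_t,g_t\rangle+4\e$. Taking expectations,
\begin{equation}
\label{e:hedge}
\E\sum_t\bigl(g_t(a)-\langle\mu_t,g_t\rangle\bigr)=\cO\Bigl(\frac{L^2}{\e^2\delta}+\e LT\Bigr).
\end{equation}

It remains to pass from $g_t$ to actual profits. The offered fee is at least $f_A-\e L-\min\{Z_+,1\}$, and $\E\min\{Z_+,1\}=\int_0^1S\le31\e L$. By the identity in \Cref{l:optimism}, the conditional expected profit in round $t$ is therefore at least $\langle\mu_t,g_t\rangle-32\e L$.

Now fix a tariff $a^\star$. We may assume that its fee is at most $1$, since otherwise it earns nothing. Let $a\in\cA$ be obtained by rounding both coordinates down. Whenever $a^\star$ would be accepted, we have $z_a\le-\e L$, hence $u_0(z_a)\le\e$, and also $\pi_a\ge\sigma_t(a^\star)-2\e$. So \Cref{l:optimism} gives $g_t(a)\ge\sigma_t(a^\star)-4\e$ in every round. Substituting both estimates in \eqref{e:hedge} proves the first claim.

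Under Assumption~\ref{a:lip}, take $\delta\asymp T^{-1/7}$ and let $\e/\delta^2$ be the smallest power of two that is at least $128\max\{\Lambda,1\}$. Then \eqref{e:modulus} holds, and $\e\le\delta/4$ for all large $T$.
\end{proof}

Only the single scale $\delta$ enters \eqref{e:modulus}, so order curves with small jumps are also covered. For order curves that are uniformly H\"older with exponent $\beta\in(0,1]$, taking $\omega\asymp\delta^\beta$ gives the upper bound $\widetilde\cO\bigl(T^{(2\beta+3)/(3\beta+4)}\bigr)$. We do not determine the exponent for arbitrary order curves. It lies between $5/7$, by the next section, and $3/4$, by discretization.

\section{A matching lower bound}
\label{s:lower}

\begin{theorem}
\label{t:lower}
For every algorithm that offers two-part tariffs and every large $T$, there is an i.i.d.\ sequence of forecasts, with zero cost and $16$-Lipschitz order curves, on which $R_T=\Omega(T^{5/7})$.
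\end{theorem}

For a distribution $\nu_k$ over forecasts, let $G_k(a)$ be the expected profit of contract $a$, and let $\nu_k^a$ be the law of its outcome. We use the following form of the standard testing argument, proved in Appendix~\ref{s:testing}. It applies to all three kinds of contract.

\begin{lemma}
\label{l:testing}
Suppose that $\nu_0,\dots,\nu_K$ and $\gamma,M>0$ satisfy
\[
\sup G_k\ge\sup G_0+\gamma\ \ \text{for all }k\ge1,\qquad
\sum_{k=1}^K\KL(\nu_0^a\,\|\,\nu_k^a)\le M\gamma^2\ \ \text{for all }a,
\]
and that $K\ge8M\max\{1,T\gamma^2\}$. Then every algorithm has $R_T\ge\gamma T/4$ under some $\nu_k$.
\end{lemma}

Every continuous nonincreasing $q\colon[0,1]\to[0,1]$ with $q(1)=0$ is an order curve: take $c=0$, $P=1$, and $D=q(U)$ with $U$ uniform on $[0,1]$. So it is enough to construct distributions over such curves.

\paragraph{An instance with many optimal tariffs.}
Let $\Theta\in[1/8,1]$ satisfy $\Pb(\Theta\ge\theta)=1/(8\theta)$, so that it has an atom of mass $1/8$ at $1$. Let $Y$ be independent and uniform on $[1/4,1]$. Let $\nu$ be the law of the $16$-Lipschitz curve
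\[
q(w)=Y\min\bigl\{1,\,2(1-w/\Theta)_+\bigr\}.
\]

\begin{lemma}
\label{l:flat}
The expected profit under $\nu$ is at most $G^\star\coloneqq\frac3{32}\E Y$, with equality for all $(w,f)\in[\frac18,\frac12]\times[0,\frac1{16}]$.
\end{lemma}

\begin{proof}
Fix $Y$ and $(w,f)$, and index the curves by $\theta$. Then $V_\theta(w)=\theta V_1(w/\theta)$, where $V_1=0$ beyond $1$. Let $N(\theta)\coloneqq(V_\theta(w)-f)_+$, and let $\sigma(\theta)$ be the supplier's profit. Differentiation gives $(N(\theta)/\theta)'=\sigma(\theta)/\theta^2$ almost everywhere. Hence
\[
\E\sigma(\Theta)=\tfrac18\bigl(N(1)+\sigma(1)\bigr)-N(\tfrac18)
=\tfrac18\bigl(V_1(w)+wq_1(w)\bigr)\I\{V_1(w)\ge f\}-N(\tfrac18)\le\tfrac18V_1(0)=\tfrac3{32}Y .
\]
On the stated rectangle, $q_1$ is constant on $[0,w]$, $V_1(w)\ge Y/4\ge f$, and $N(1/8)=0$. So equality holds there.
\end{proof}

Near $(w,\Theta,Y)=(\frac14,\frac38,\frac34)$ we have $q(w)=2Y(1-w/\Theta)$ and $V(w)=q(w)(\Theta-w)/2$. At this point $V=1/32$, $q=1/2$, and $q'=-4$. The map $(\Theta,Y)\mapsto(V(w),q(w))$ has the smooth local inverse
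\[
\Theta=w+2V/q,\qquad Y=\frac{q\Theta}{2(\Theta-w)} .
\]
Take a smooth $[0,1]$-valued cutoff $\chi$ that equals $1$ near $(\frac38,\frac34)$ and has small enough support, and mark a curve as \emph{active} with probability $\chi(\Theta,Y)$. Then there are intervals $\cW\subset(\frac15,\frac12)$ around $\frac14$ and $\cF\subset(0,\frac1{16})$ around $\frac1{32}$ such that, uniformly in $w\in\cW$:
\begin{enumerate}
\item active curves have slope in $[-5,-1]$ at $w$;
\item on the event that the curve is active, $(V(w),q(w))$ has a smooth density supported in $[\frac1{64},\frac3{64}]\times[\frac13,\frac23]$, and the density of $V(w)$ is bounded away from zero on $\cF$.
\end{enumerate}

\begin{proof}[Proof of \Cref{t:lower}]
Let $\delta$ be small and $h\coloneqq\delta^2/2$. Pack $\cW$ with disjoint windows of length $4\delta$ and centers $w_i$. On each quarter of window $i$, place a tent with slopes $\pm1$, height $\delta/2$, and area $h/2$. Let $\alpha_i$ be the sum of the four tents with signs $(+,-,+,-)$, and $\beta_i$ their sum with signs $(-,-,+,+)$. Then $|\alpha_i|=|\beta_i|$ pointwise. The integrals $\int_w^1\alpha_i$ and $\int_w^1\beta_i$ vanish outside the window and are at most $h$ in absolute value. At $w=w_i$ they equal $0$ and $h$, respectively.

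Throughout, $q$ and $V$ refer to the unperturbed curve drawn from $\nu$. Let $\xi$ be an independent uniform sign. Define $\nu_0$ by adding $\xi\sum_i\alpha_i$ to every active curve. Pack $\cF$ with disjoint intervals $[f_j-h,f_j)$, and let $E_{ij}$ be the event that the curve is active and $V(w_i)\in[f_j-h,f_j)$. Define $\nu_{ij}$ like $\nu_0$, except that $\beta_i$ replaces $\alpha_i$ on $E_{ij}$. All these curves are nonincreasing and $16$-Lipschitz. The number of alternatives is $K\asymp1/(\delta h)\asymp h^{-3/2}$.

\medskip\noindent\textbf{Profits.}
Fix $(w,f)$. Under $\nu_0$, an active curve has order $q(w)+\xi y$ and surplus $V(w)+\xi v$, for some constants $|y|\le\delta$ and $|v|\le h$. After averaging over $\xi$, the change in expected profit relative to $\nu$ has two terms. One is a second difference, with step $v$, of the smooth function
\[
s\mapsto\E\bigl[(f+wq(w))\,\I\{\text{active},\ V(w)\ge s\}\bigr],
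\]
so it is $\cO(h^2)$. The other is at most $\delta\,\Pb(\text{active},\ |V(w)-f|\le h)=\cO(\delta h)$. Thus $\sup G_0\le G^\star+\cO(\delta h)$.

At $w_i$ we have $y=v=0$, so $G_0(w_i,f_j)=G^\star$. Under $\nu_{ij}$, the curves in $E_{ij}$ with $\xi=1$ switch to accepting $(w_i,f_j)$, and no other response to this tariff changes. The gain is at least $f_j\Pb(E_{ij})/2=\Omega(h)$. For small $\delta$, therefore, $\sup G_{ij}\ge\sup G_0+\gamma$ with $\gamma\asymp h$.

\medskip\noindent\textbf{Information.}
Fix $a=(w,f)$. The laws $\nu_{ij}^a$ and $\nu_0^a$ coincide unless $w$ lies in window $i$, so only one $i$ matters. Since $\beta_i(w)=\pm\alpha_i(w)$, we can couple $\nu_0$ and $\nu_{ij}$ so that the desired orders at $w$ agree, by flipping $\xi$ on $E_{ij}$ if necessary. The outcomes can then differ only through acceptance, and only on
\[
B_j\coloneqq E_{ij}\cap\{|V(w)-f|\le h\}.
\]
Let $d_j$ be the density of the common desired order on $B_j$, so that $\int d_j=\Pb(B_j)$. It is supported in $[1/4,1]$. The events $B_j$ are disjoint, and $(V(w),q(w))$ has a bounded density on active curves. Hence $\sum_jd_j(x)=\cO(h)$ uniformly in $x$.

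If all $B_j$ are null there is nothing to bound. Otherwise $0<f<1/16$. Then, under every alternative, the curves with $\Theta=1$ accept and give the order a density of at least $1/6$ on $[1/4,1]$. The curves with $\Theta\le1/5$ reject, and they have mass $3/8$. Bounding the KL divergence by the chi-square divergence,
\[
\sum_j\KL(\nu_0^a\,\|\,\nu_{ij}^a)\le\sum_j\Bigl(6\int d_j^2+\frac83\Bigl(\int d_j\Bigr)^2\Bigr)=\cO(h^2).
\]
\Cref{l:testing} therefore applies when $h$ is a small enough constant multiple of $T^{-2/7}$. It gives $R_T=\Omega(hT)=\Omega(T^{5/7})$.
\end{proof}

\section{Minimum orders and price-only contracts}
\label{s:other}

\paragraph{Upper bounds.}
Round the parameters of a contract down to multiples of $\e$. A retailer who accepted the original contract accepts the rounded one, and the profit falls by at most $2\e$. The algorithm of Audibert and Bubeck \cite{AB09} has regret $\cO(\sqrt{KT})$, in our sense, for $K$ arms with adversarial rewards in $[0,1]$. With $d$ parameters this gives $R_T=\cO\bigl(\e T+\sqrt{T/\e^d}\bigr)$. For the best $\e$, the bound is $\cO(T^{2/3})$ when $d=1$ and $\cO(T^{3/4})$ when $d=2$.

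\paragraph{Lower bound for price-only contracts.}
Let $\nu_0$ be the distribution $\nu$ of \Cref{l:flat}, and pack $\cW$ with $K\asymp1/\delta$ intervals of length $\delta$. Define $\nu_k$ by adding a tent with slopes $\pm1$ on the $k$-th interval to every active curve. The profit at its midpoint is $G^\star+\Omega(\delta)$.

At any given markup, at most one alternative changes the law of the order. It shifts a smooth density by at most $\delta/2$, inside a region where the curves with $\Theta=1$ contribute density $1/6$. The divergence is thus $\cO(\delta^2)$. \Cref{l:testing} with $\delta\asymp T^{-1/3}$ gives $R_T=\Omega(T^{2/3})$.

\paragraph{Lower bound for minimum-order contracts.}
A retailer who is held to the minimum orders exactly $m$. The order then says nothing about which nearby contracts would have been accepted, and the saving of \Cref{s:upper} disappears. The following result, proved in Appendix~\ref{s:moq}, completes the proof of \Cref{t:main}.

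\begin{theorem}
\label{t:moq}
For every algorithm that offers minimum-order contracts and every large $T$, there is an i.i.d.\ sequence of forecasts, with cost $1/2$ and $5000$-Lipschitz order curves, on which $R_T=\Omega(T^{3/4})$.
\end{theorem}

\begin{thebibliography}{99}
\bibitem{ACGMMS17} N.~Alon, N.~Cesa-Bianchi, C.~Gentile, S.~Mannor, Y.~Mansour, and O.~Shamir. Nonstochastic multi-armed bandits with graph-structured feedback. \emph{SIAM Journal on Computing}, 46(6), 2017.
\bibitem{AB09} J.-Y.~Audibert and S.~Bubeck. Minimax policies for adversarial and stochastic bandits. In \emph{COLT}, 2009.
\bibitem{ACFS02} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1), 2002.
\bibitem{BB23} M.-F.~Balcan and H.~Beyhaghi. New guarantees for learning revenue maximizing menus of lotteries and two-part tariffs. arXiv:2302.11700, 2023.
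\bibitem{Cac03} G.~P.~Cachon. Supply chain coordination with contracts. In \emph{Handbooks in Operations Research and Management Science}, volume 11, 2003.
\bibitem{CCOSW22} N.~Cesa-Bianchi, T.~Cesari, T.~Osogami, M.~Scarsini, and S.~Wasserkrug. Online learning in supply-chain games. arXiv:2207.04054, 2022.
\bibitem{CGGG17} N.~Cesa-Bianchi, P.~Gaillard, C.~Gentile, and S.~Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. In \emph{COLT}, 2017.
\bibitem{DLS26} Y.~Dai, T.~Lin, and A.~Slivkins. The power of two choices in dynamic pricing: As good as full feedback, instance-wise. arXiv:2611.10345, 2026.
\bibitem{DSV26} M.~Deligiannis, M.~Scarsini, and X.~Venel. Dynamic wholesale pricing under censored-demand learning. arXiv:2603.13599, 2026.
\bibitem{KL03} R.~Kleinberg and T.~Leighton. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. In \emph{FOCS}, 2003.
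\bibitem{KSU08} R.~Kleinberg, A.~Slivkins, and E.~Upfal. Multi-armed bandits in metric spaces. In \emph{STOC}, 2008.
\bibitem{LP01} M.~A.~Lariviere and E.~L.~Porteus. Selling to the newsvendor: An analysis of price-only contracts. \emph{Manufacturing \& Service Operations Management}, 3(4), 2001.
\bibitem{LR24} L.~Liu and Y.~Rong. No-regret learning for Stackelberg equilibrium computation in newsvendor pricing games. arXiv:2404.00203, 2024.
\bibitem{Mye81} R.~B.~Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6(1), 1981.
\bibitem{Oi71} W.~Y.~Oi. A Disneyland dilemma: Two-part tariffs for a Mickey Mouse monopoly. \emph{Quarterly Journal of Economics}, 85(1), 1971.
\bibitem{ZZH22} X.~Zhao, R.~Zhu, and W.~B.~Haskell. Learning to price supply chain contracts against a learning retailer. arXiv:2211.04586, 2022.
\end{thebibliography}

\appendix

\section{Missing proofs and technical details}

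\subsection{Proof of Lemma~\ref{l:layer}}
\label{s:layer}

Put $\tau\coloneqq2^{-j}/128$, and let $x_b\coloneqq X_j(q(w_b))$ for $b$ in the strip of $a$. By \eqref{e:modulus}, $q$ varies by at most $\tau\cdot2^j\omega$ on the strip. So for each $U$ the $x_b$ take at most two values, and with probability at least $1-\tau$ they all agree.

\medskip\noindent\textbf{Mean.}
Define the weights
\[
v_b\coloneqq\frac{\mu(b)\,\I\{b\in C_j(a,x_b)\}}{\mu\bigl(C_j(a,x_b)\bigr)} .
\]
Their sum lies in $[0,2]$, and equals $1$ when the $x_b$ agree. Hence $|\E\sum_bv_b-1|\le\tau$.

Given $A=b$, the offer is accepted when $Z\ge z_b$, and then $\Delta=\Delta_b\coloneqq f_a-f_b+(w_a-w_b)q(w_b)$. Integrating over $Z$, the density $\lambda$ cancels, and
\begin{equation}
\label{e:mean}
\E\hl_j(a)=\E\sum_bv_b\bigl(f_B+w_aq(w_b)\bigr)\,\psi_j(z_b+\Delta_b).
\end{equation}
By \eqref{e:modulus} and \eqref{e:H},
\[
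\Bigl|\frac{f_B+w_aq(w_b)}{\pi_B}-1\Bigr|\le\frac{\omega}{128f_B}\le\frac{\e}{128H}\le\tau .
\]
Since $q$ is nonincreasing,
\[
z_b+\Delta_b-z_a=\int_{w_b}^{w_a}\bigl(q(w_b)-q(w)\bigr)\dif w\in[0,\e/128].
\]
If $z_a\ge9h_j$, it follows that both \eqref{e:mean} and $\psi_j(z_a)$ vanish. Otherwise, \eqref{e:psi} gives $|\psi_j(z_b+\Delta_b)-\psi_j(z_a)|\le\tau e^{1/128}u_0(z_a)$. Combining the three errors,
\[
\Bigl|\frac{\E\hl_j(a)}{\pi_B}-\psi_j(z_a)\Bigr|\le\bigl(2\tau+\tau^2+(1+\tau)^2\tau e^{1/128}\bigr)u_0(z_a)\le4\tau u_0(z_a).
\]

\medskip\noindent\textbf{Range.}
Suppose that $\hl_j(a)\ne0$. Then $A\in C_j(a,X_j(Q))$, so $|\Delta|\le h_j+2^j\omega\delta=2h_j$. The support of $\psi_j$ forces $Z\le11h_j$, and also $Z\ge0$ if $j\ge1$. For $0\le Z\le11h_j$ we have $\lambda(Z)\ge31\e/(43h_j)^2$. For $j=0$ and $Z<0$ we have $|\psi_0'(Z+\Delta)|\le e^2e^{Z/\e}/\e=32e^2\lambda(Z)$. In all cases,
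\begin{equation}
\label{e:ratio}
|\psi_j'(Z+\Delta)|\le240\cdot2^j\lambda(Z).
\end{equation}
The strip of $a$ has $\delta/\e$ markups. At each of them, exactly $2^j$ multiples of $\e$ satisfy the condition on the fee that defines $C_j(a,x)$. These fees differ from $f_a$ by less than $h_j+\delta\le\omega$, so they all belong to the grid, because $a$ is interior. Hence $\mu(C_j(a,x))\ge2^j\e^2\delta$. With \eqref{e:ratio} and $f_B+w_aQ\le2$, this gives $|\hl_j(a)|\le480/(\e^2\delta)$.

\medskip\noindent\textbf{Second moment.}
Fix $U$ and a strip, and let $\mathcal X$ be the set of at most two values taken by $x_b$ on it. By \eqref{e:ratio} and \eqref{e:psi}, $\int\psi_j'(z+\Delta_b)^2/\lambda(z)\dif z\le480\cdot2^j$ whenever $v_b>0$. Therefore
\[
\E\bigl[\hl_j(a)^2\mid U\bigr]\le1920\cdot2^j\sum_{x\in\mathcal X}\frac1{\mu(C_j(a,x))}.
\]
For fixed $x$, the sum of $\mu(a)/\mu(C_j(a,x))$ over the strip equals the number of nonempty cells, which is at most $2/h_j$. Summing over the $1/\delta$ strips gives $\cO\bigl(2^j/(h_j\delta)\bigr)=\cO\bigl(1/(\e\delta)\bigr)$. \qed

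\subsection{Proof of Lemma~\ref{l:testing}}
\label{s:testing}

Call a contract $a$ \emph{$k$-good} if $G_k(a)\ge G_0(a)+\gamma/2$. Profit is a $[0,1]$-valued function of the contract and the outcome. By Pinsker's inequality, a $k$-good contract therefore has $\KL(\nu_0^a\|\nu_k^a)\ge\gamma^2/2$. So each contract is $k$-good for at most $2M$ values of $k$.

Let $N_k$ count the rounds in which a $k$-good contract is offered. By the chain rule, the divergences between the laws of the whole interaction under $\nu_0$ and under $\nu_k$ sum over $k$ to at most $MT\gamma^2$. The inequalities of Pinsker and Jensen give
\[
\frac1K\sum_{k=1}^K\E_kN_k\le\frac{2MT}K+T\sqrt{\frac{MT\gamma^2}{2K}}\le\frac T2 .
\]
So $\E_kN_k\le T/2$ for some $k$. Under $\nu_k$, each round not counted by $N_k$ adds at least $\gamma/2$ to the regret. \qed

\subsection{Proof of Theorem~\ref{t:moq}}
\label{s:moq}

Let $c=1/2$. Every continuous concave $r$ with $r(0)=0$ and slopes in $[-1/2,1/2]$ arises from a forecast: take $P=1$ and $\Pb(D>x)=r'(x+)+1/2$ for $x<1$. If $r$ is $2\kappa$-strongly concave, its order curve is $1/(2\kappa)$-Lipschitz. We take $\kappa\coloneqq10^{-4}$ and $\alpha\coloneqq1/48$.

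\medskip\noindent\textbf{The reference instance.}
To a pair $(s,v)$ we associate the function
\[
r(x)\coloneqq v-\kappa(x-s)^2\ \text{ on }[\tfrac12,1],\qquad
r(x)\coloneqq\theta(3x-2x^2)\ \text{ on }[0,\tfrac12],\qquad\theta\coloneqq v-\kappa(\tfrac12-s)^2 .
\]
Let $\Pi(y)\coloneqq\alpha/y$ for $0<y\le1/12$, and $\Pi(y)\coloneqq144\alpha(1/6-y)_+$ for $y\ge1/12$. This function is convex and at most $\alpha/y$, and $\Pi(y)=\int(u-y)_+\,\Pi''(\mathrm du)$. Put on the pairs $(s,v)\in\mathbb R\times(0,1/6)$ the measure with density
\[
n(v)\coloneqq\frac{\sqrt\kappa}\pi\int_{u>v}(u-v)^{-1/2}\,\Pi''(\mathrm du).
\]
This density is bounded away from zero, because $\Pi''$ has an atom at $1/6$. Since $\int_y^u\sqrt{(v-y)/(u-v)}\dif v=\pi(u-y)/2$, the set $\{r(m)\ge y\}$ has measure
\[
\int2\sqrt{(v-y)_+/\kappa}\;n(v)\dif v=\Pi(y)\qquad\text{for all }m\in[\tfrac12,1]\text{ and }y>0 .
\]

Keep only the pairs for which $r$ reaches $1/24$ somewhere on $[1/2,1]$. On that interval they satisfy $|r'|\le2\sqrt\kappa+\kappa\le\alpha$, and hence $r\ge\alpha$. Their total mass is thus at most $\Pi(\alpha)=1$. Give the remaining mass to the forecast $D=0$, and call the resulting distribution $\nu_0$. Since $\alpha\le\theta\le1/6$, every function that we kept is $2\kappa$-strongly concave on $[0,1]$, with slopes in $[-1/2,1/2]$.

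We claim that $G_0\le\alpha$. This is clear if $w\le\alpha$. If $w>\alpha$, then $q(w)\le1/2$, and there are two cases.
\begin{itemize}
\item If $m\ge1/2$, every accepted order equals $m$. With $y\coloneqq wm$, the expected profit is $y\,\Pb(r(m)\ge y)\le\alpha$, with equality for $y\in[1/24,1/12]$.
\item If $m<1/2$, all orders lie in $[0,1/2]$. There the retailer's value is $\theta$ times a number in $[0,1]$ determined by the order (take $\theta=0$ when $D=0$). No mechanism earns more from such a single-parameter buyer than the best posted price \cite{Mye81}. So the expected profit is at most $\sup_yy\,\Pb(\theta\ge y)\le\alpha$.
\end{itemize}

\medskip\noindent\textbf{The alternatives.}
Let $\Gamma\coloneqq(0,\frac12)\times(\frac1{22},\frac1{12})$. All pairs $(s,v)\in\Gamma$ were kept, and their $r$ is decreasing on $[1/2,1]$. Fix a smooth $\phi$ supported in $[-1,1]$ with $\phi''(0)<0$, and a smooth nonzero $\chi\ge0$ supported in $[1/8,1/4]$.

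For small $h$, let $(m_k,y_k)$ range over a grid of step $h$ in $[\frac34,1]\times[\frac1{20},\frac1{15}]$, so that $K\asymp h^{-2}$. Define $\nu_k$ by adding to the density of $(s,v)$ the function
\[
c_0\,\phi'''\Bigl(\frac{v-\kappa(m_k-s)^2-y_k}h\Bigr)\chi(s).
\]
It has integral zero and is supported in the compact set $\Gamma_0\coloneqq[\frac18,\frac14]\times[\frac1{21},\frac1{14}]\subset\Gamma$. For a small constant $c_0>0$, the new density is still bounded away from zero on $\Gamma$. For $m\ge1/2$, the probability of $\{r(m)\ge y\}$ changes by
\begin{equation}
\label{e:ridge}
e_k(m,y)=-c_0h\int\phi''\Bigl(\frac{y-y_k+\kappa(m-m_k)(m+m_k-2s)}h\Bigr)\chi(s)\dif s .
\end{equation}
In particular $e_k(m_k,y_k)$ is a positive constant times $h$. So the contract $(y_k/m_k,m_k)$ earns at least $\alpha+\gamma$ under $\nu_k$, with $\gamma\asymp h$.

\medskip\noindent\textbf{Information.}
Fix $a=(w,m)$. Suppose first that $m\ge1/2$, and let $y\coloneqq wm$. A retailer in $\Gamma$ orders $m$ if $r(m)\ge y$ and rejects otherwise. So only these two outcomes change probability, by $\pm e_k(m,y)$. If $e_k(m,y)\ne0$, the curve $\{r(m)=y\}$ meets $\Gamma_0$. It then leaves a constant area of $\Gamma$ on each side, and both outcomes have probability bounded away from zero. Hence $\KL(\nu_0^a\|\nu_k^a)=\cO(e_k(m,y)^2)$.

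Consider the indices $k$ with $ih\le|m-m_k|<(i+1)h$. For these, \eqref{e:ridge} is $\cO\bigl(h/(i+1)^2\bigr)$. This is immediate for $i=0$, and follows from two integrations by parts in $s$ for $i\ge1$. Also, \eqref{e:ridge} vanishes unless $|y-y_k|\le h+|m-m_k|$, which leaves $\cO(i+1)$ such indices. Therefore
\[
\sum_k\KL(\nu_0^a\,\|\,\nu_k^a)=\cO\Bigl(h^2\sum_{i\ge0}(i+1)^{-3}\Bigr)=\cO(h^2).
\]

Suppose now that $m<1/2$. The outcome of a retailer in $\Gamma$ is then a function of $\theta=r(1/2)$. The density of $\theta$ on $\Gamma$ changes by $-\partial_ye_k(1/2,y)$. This is $\cO(h^3)$ by three integrations by parts, because $m_k-1/2\ge1/4$. The change occurs only where that density is bounded away from zero. Outside $\Gamma$ the two distributions agree. By convexity and data processing, each divergence is $\cO(h^6)$, and their sum is $\cO(h^4)$.

\Cref{l:testing} therefore applies when $h$ is a small enough constant multiple of $T^{-1/4}$, and it gives $R_T=\Omega(T^{3/4})$. \qed

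\end{document}
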